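\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ual}{\underline{\alpha}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}

\title{Finite-Sample Coverage and Instance-Optimal Length\\ in Conformal Inference for Zero-inflated Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-inflated outcomes call for prediction sets that equal $\{0\}$ or form an interval. The classification-powered conformal inference (CPCI) of \citet{li2026} builds such sets from a classifier and a regressor. Given $n$ held-out observations and smoothness conditions, its length exceeds the best length in its family by $O_p(n^{-1/2})$. We give a randomized calibration of the same family that reaches nominal coverage under exchangeability, with tuning included and no slack. We then determine the optimal first-order excess length for every distribution with a bounded outcome. It is $\Delta\sigma/\sqrt{2\pi n}$, where $\Delta$ is the jump in slope of the coverage--length frontier at the nominal level and $\sigma^2$ is the least coverage variance of an optimal randomized rule. No calibration of the family that is valid under exchangeability does better at any distribution, and ours attains the constant to any prescribed accuracy at all distributions simultaneously. In particular, our excess length is $o(n^{-1/2})$ at all but countably many levels, without smoothness assumptions. The same procedure attains the minimax rates $n^{-1/2}$ in general and $n^{-2/3}$ under curvature.
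\end{abstract}

\section{Introduction}

Conformal inference turns a fitted model into prediction sets whose marginal coverage rests on exchangeability alone \citep{vovk2005,lei2018}. Since validity does not depend on the model, conformal methods are compared mainly by the length and shape of their sets.

Shape matters when the outcome has an atom at zero, as with the exceedance of a pollutant over a tolerance or a change in drug dose. A useful forecast then either announces a zero or reports one range of values. \citet{li2026} proposed \emph{classification-powered conformal inference} (CPCI) for this purpose. It reports $\{0\}$ when a classifier's score falls below a threshold, and an interval around a regression estimate otherwise. The threshold is tuned to make the sets short.

Suppose that $n$ observations are held out from training and divided evenly among the steps of CPCI. Theorem~4.1 of \citet{li2026} gives coverage up to an $O(1/n)$ slack for a fixed tuning parameter. Their Theorem~4.2 allows tuning, with high probability, after a margin of order $\sqrt{\log n/n}$ is subtracted. Their Theorem~4.3 bounds the excess length by $O_p(n^{-1/2})$ under boundedness and smoothness assumptions. This leaves open how much length validity really costs.

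We answer this question with a new calibration, \emph{balanced CPCI}, and make four contributions. First, balanced CPCI reaches nominal coverage at every sample size, although both its threshold and its radius are chosen from the data. Second, and this is our main result, we identify the optimal coefficient of $n^{-1/2}$ in the excess length for each individual distribution. The coefficient vanishes unless the coverage--length frontier has a corner exactly at the nominal level. Hence the rate of \citet{li2026} improves to $o(n^{-1/2})$ when the residual distribution function is differentiable. Third, the procedure adapts to curvature, with minimax optimal rates as fast as $n^{-2/3}$. Fourth, applied to a growing family of rules, it is asymptotically shortest among all valid procedures with connected outputs.

Section~\ref{sec:prelim} recalls CPCI and reviews related work. Section~\ref{sec:method} describes the procedure, and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Materials that follow the main text.

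\section{Preliminaries}\label{sec:prelim}

We first fix notation and then explain why earlier methods do not settle the question.

\subsection{Recap: Classification-Powered Conformal Inference}

Let $Z=(X,Y)$ have a bounded non-negative outcome, rescaled so that $Y\in[0,1]$. A training sample, on which we condition throughout, supplies an arbitrary classifier $\widehat p$ and regressor $\widehat f$. Both take values in $[0,1]$; clipping $\widehat f$ to this range can only reduce residuals. Write $U=\widehat p(X)$ and $S=|Y-\widehat f(X)|$.

We observe $Z_1,\dots,Z_n$ and predict $Y_{n+1}$ from $X_{n+1}$. The nominal \emph{coverage} is $\alpha\in(0,1)$. A possibly randomized procedure $\hC$ is \emph{valid} if
\[
\Prob\{Y_{n+1}\in\hC(X_{n+1})\}\ge\alpha
\quad\text{whenever $Z_1,\dots,Z_{n+1}$ are exchangeable.}
\]

A \emph{CPCI rule} is a pair $\theta=(t,q)\in[-1,1]\times[0,1]$, with prediction set
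\[
\mathcal C_\theta(x)=
\begin{cases}
\{0\}, & \widehat p(x)\le t,\\
[\widehat f(x)-q,\ \widehat f(x)+q], & \widehat p(x)>t.
\end{cases}
\]
The \emph{full rule} $(-1,1)$ always covers. For bookkeeping we add a \emph{null rule}, whose set is empty, and call the resulting family $\Theta$. The coverage and length functions of a rule are
\[
c_\theta(x,y)=\one\{y\in\mathcal C_\theta(x)\},\qquad
\ell_\theta(x,y)=|\mathcal C_\theta(x)|\in[0,2].
\]
A \emph{mixture} $\mu$ is a finitely supported distribution on $\Theta$. We put $c_\mu=\int c_\theta\,d\mu$ and $\ell_\mu=\int\ell_\theta\,d\mu$, and write $Pf=\int f\,dP$.

\subsection{Related Work and Challenges}

\textbf{Selecting a Short Prediction Set.}
\citet{yang2025} and \citet{bai2022} minimize empirical length and obtain either approximate coverage or, after recalibration on fresh data, nominal coverage. Our fitting step is a constrained empirical minimization of this kind. Their length bounds, like that of \citet{lebars2025}, carry a sampling error of order at least $n^{-1/2}$. \citet{liang2024} avoid the extra split through full conformal inference. Their output is essentially a union over competing candidates, which here can be disconnected. \citet{wu2026} compute first-order limits of set size for two selection schemes over a finite library, under a high-probability coverage requirement. We study marginal coverage, and our lower bound applies to every valid calibration.

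\textbf{Non-nested Families.}
CPCI rules are not nested in $t$, because the interval need not contain zero. Risk control for non-monotone losses applies to such families, but it needs either a stability bound or a correction of order at least $n^{-1/2}$ \citep{angelopoulos2026,aldirawi2026}. Cross-conformal methods reuse folds as we do, but they do not guarantee the nominal level \citep{vovk2015,barber2021jack}.

\textbf{Frontiers and Error Budgets.}
The convex frontier of randomized rules appears in \citet{barber2021limits}. Adjusting the level in response to past errors is the idea of \citet{gibbs2021}. \citet{liu2026} prices a hard quota on online errors through a supporting line of the frontier, and issues the full set when the quota binds. We use all of these devices. The learning results of \citet{liu2026} concern one fixed score, under a quadratic bound on its excess size.

\textbf{Rates in Learning Theory.}
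Distribution-dependent $o(n^{-1/2})$ rates are known for empirical risk minimization \citep{hanneke2025}. Faster rates under curvature or margin conditions go back to \citet{kim1990} and \citet{mammen1999}, whose localization arguments we follow. These works impose no finite-sample coverage constraint.

\textbf{The Remaining Challenge.}
Overcoverage of order $n^{-1/2}$ generally costs length of the same order; see \eqref{eq:support} below. The selection bias must therefore be cancelled accurately, without assuming that the selection is stable and without taking unions of sets.

\section{Balanced Classification-Powered Conformal Inference}\label{sec:method}

\subsection{General Framework}

The idea is to assign a rule to each of the $N=n+1$ observations, without using that observation, so that the total probability of a miss never exceeds the budget $B=(1-\alpha)N$. Most observations receive a cross-fitted rule at level $\alpha$. A reserve of about $N^{2/3}$ observations makes up any resulting deficit in coverage, or gives back any surplus.

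Given an empirical distribution $Q$ and a level $a\in[0,1]$, let $\Fit(Q,a)$ be a mixture $\mu$ with $Qc_\mu=a$. It is specified in Section~\ref{sec:fit}. Fix an integer $K\ge2$ and put
\[
b=\lfloor (N-N^{2/3})/K\rfloor,\qquad M=Kb,\qquad m=N-M.
\]
If $b=0$, use the full rule. Otherwise arrange $Z_1,\dots,Z_N$ in uniformly random order as $V_1,\dots,V_N$, and let $I$ be the position of the test point. Divide the first $M$ positions into folds $F_1,\dots,F_K$ of size $b$. The last $m$ positions form the reserve. Let $P_k$, $P_{-k}$ and $P_0$ be the empirical distributions of fold $k$, of the other $K-1$ folds, and of all $K$ folds.

The cross-fitted mixtures, their coverage deficit, and the reserve mixture are
\[
\mu_k=\Fit(P_{-k},\alpha),\qquad
D=b\sum_{k=1}^K(\alpha-P_kc_{\mu_k}),\qquad
\mu_0=\Fit(P_0,\widehat a),
\]
where $\widehat a$ is $\alpha+D/m$ clipped to $[0,1]$. The budget used before position $i$ is recorded as
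\[
T_i=(1-\alpha)M+D+\sum_{M<j<i}\{1-c_{\mu_0}(V_j)\},\qquad M<i\le N+1.
\]
The deficit may be too large for the reserve to repair. To guard against this, define
\[
\overline D=b\sum_{k=1}^K\sup_{\theta\in\Theta}(P_{-k}-P_k)c_\theta .
\]
For $i\le M$, let $\overline D_i$ be the same quantity with every $c_\theta(V_i)$ replaced by $0$, and set
\[
w_i=\min\Bigl\{1,\ \frac{(\overline D_i+1-(1-\alpha)m)_+}{(1-\alpha)M}\Bigr\}.
\]

Balanced CPCI chooses a rule $\theta$ as follows.
\begin{enumerate}
\item If $I\in F_k$, use the full rule with probability $w_I$, and otherwise draw $\theta$ from $\mu_k$.
\item If $I>M$, use the full rule when $T_I>B-1$, and otherwise draw $\theta$ from $\mu_0$.
\end{enumerate}
It reports $\mathcal C_\theta(X_{n+1})$, with $\{0\}$ in place of the empty set. The first case needs only $\mu_k$ and $w_I$, and the second needs only $V_1,\dots,V_{I-1}$. Neither uses the unobserved $V_I$. The output is always $\{0\}$ or an interval.

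\subsection{Choice of Threshold and Radius for Minimal Length}\label{sec:fit}

Fix $\tau\ge0$. When $Q$ is based on $s$ observations, we take
\begin{equation}\label{eq:fit}
\Fit(Q,a)\in\operatorname*{argmin}_{\mu:\ Qc_\mu=a}\ \bigl\{Q\ell_\mu+\tau s^{-1/2}Qc_\mu^2\bigr\}.
\end{equation}
Mixing the null and full rules shows that the constraint is feasible. Lowering $t$ to the nearest element of $\{-1,U_1,\dots,U_s\}$, and $q$ to the nearest element of $\{0,S_1,\dots,S_s\}$, preserves coverage on the sample and does not increase length there. So \eqref{eq:fit} is a convex quadratic program in $O(s^2)$ weights, and a linear program when $\tau=0$. Ties are broken by a fixed measurable rule.

Among mixtures of nearly equal length, the penalty favors those whose coverage function varies least. It is needed only for Theorem~\ref{thm:length}(c). All our other upper bounds hold with $K=2$ and $\tau=0$.

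\section{Theoretical Guarantees}\label{sec:theory}

We begin with finite-sample coverage and then turn to length.

\begin{theorem}\label{thm:coverage}
For all $n$, $K\ge2$, $\tau\ge0$, $\widehat p$ and $\widehat f$, balanced CPCI is valid.
\end{theorem}

The statement includes the data-driven choice of $(t,q)$, permits ties, and has no exceptional event. It extends to unbounded outcomes if the full rule returns $\mathbb R$ and is given any finite nominal length in \eqref{eq:fit}.

For the length results, let the observations be i.i.d.\ with law $P$. Define the \emph{frontier} and the \emph{excess length} by
\[
L(a)=\inf\{P\ell_\mu:\ Pc_\mu=a\},\qquad
\Ex_n(P)=\E|\hC(X_{n+1})|-L(\alpha).
\]
The function $L:[0,1]\to[0,2]$ is convex with $L(0)=0$, and hence nondecreasing. Let $\lambda_-\le\lambda_+$ be its one-sided derivatives at $\alpha$.

A \emph{calibration} is any procedure that chooses a rule in $\Theta$ from $Z_1,\dots,Z_n$ and independent randomness. Both CPCI and balanced CPCI are calibrations. By the supporting line at $\alpha$, every calibration satisfies
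\begin{equation}\label{eq:support}
\Ex_n(P)\ge\lambda_+\bigl[\Prob\{Y_{n+1}\in\hC(X_{n+1})\}-\alpha\bigr].
\end{equation}
Thus $L(\alpha)$ is a lower bound for all valid calibrations. It is also at most the length of the best single rule with coverage $\alpha$, which is the population form of the benchmark in \citet{li2026}.

Let $\mathcal K$ be the closure of $\{(c_\mu,\ell_\mu)\}$ in $L_2(P)\times L_2(P)$. Its set of optimal elements is
\[
\mathcal O=\{(c,\ell)\in\mathcal K:\ Pc=\alpha,\ P\ell=L(\alpha)\},
\]
which is nonempty, compact and convex (Section~\ref{app:tools}). The excess length is governed by
\[
\Delta=\lambda_+-\lambda_-,\qquad
\sigma^2=\min_{(c,\ell)\in\mathcal O}\operatorname{Var}_P(c).
\]
We always have $\sigma^2\le\alpha(1-\alpha)$, with equality when $\mathcal O$ consists of one non-randomized rule.

\begin{theorem}\label{thm:length}
Balanced CPCI has the following properties.
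\begin{enumerate}
\item[(a)] For all $n$ and $P$, we have $0\le\Ex_n(P)\le Cn^{-1/2}$, where $C$ depends only on $\alpha$, $K$ and $\tau$.
\item[(b)] If $\Delta=0$, then $\Ex_n(P)=o(n^{-1/2})$. For each $P$, this applies to all but countably many $\alpha$.
\item[(c)] For every $\varepsilon>0$ there are $K$ and $\tau$, depending only on $\alpha$ and $\varepsilon$, such that for every $P$,
\[
\limsup_{n\to\infty}\sqrt n\,\Ex_n(P)\le\frac{\Delta(\sigma+\varepsilon)}{\sqrt{2\pi}}.
\]
\end{enumerate}
\end{theorem}

No density, smoothness or uniqueness of the optimal rule is assumed. The next theorem shows that the constant cannot be improved at any distribution.

\begin{theorem}\label{thm:lower}
For every $P$ and every sequence of valid calibrations, even one designed with knowledge of $P$,
\[
\liminf_{n\to\infty}\sqrt n\,\Ex_n(P)\ge\frac{\Delta\sigma}{\sqrt{2\pi}}.
\]
\end{theorem}

The constant has a simple interpretation. On $N$ observations, the coverage of an optimal rule fluctuates by about $\sigma/\sqrt N$. Validity under exchangeability forces a shortfall to be repaired at price $\lambda_+$, while a surplus saves only $\lambda_-$. The two effects cancel when the frontier is differentiable.

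The following consequence compares directly with Theorem~4.3 of \citet{li2026}.

\begin{corollary}\label{cor:smooth}
Let $(t,q)$ be any rule with coverage at least $\alpha$, with $0<q<1$ and $P(U>t)>0$. Suppose that the distribution function of $S$ given $U>t$ is differentiable at $q$. Then balanced CPCI satisfies
\[
\E|\hC(X_{n+1})|\le 2qP(U>t)+o(n^{-1/2}).
\]
\end{corollary}

Curvature gives polynomial improvements. For $\lambda\in[\lambda_-,\lambda_+]$, define the non-negative gaps
\begin{equation}\label{eq:gaps}
R(\mu)=P\ell_\mu-L(\alpha)-\lambda(Pc_\mu-\alpha),\qquad
H(a)=L(a)-L(\alpha)-\lambda(a-\alpha).
\end{equation}
Given $\theta^*=(t^*,q^*)$, put $d(\theta)=P(t\wedge t^*<U\le t\vee t^*)+|q-q^*|$, and put $d=1$ for the null rule. For $\kappa\ge2$ and $A\ge1$, let $\mathcal P(\kappa,A)$ be the class of laws that admit such a $\lambda$ and a rule $\theta^*$ with $Pc_{\theta^*}=\alpha$, $P\ell_{\theta^*}=L(\alpha)$ and
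\begin{equation}\label{eq:margin}
R(\theta)\ge d(\theta)^\kappa/A,\qquad
H(a)\le A(a-\alpha)^2,\qquad
P(|S-q^*|\le r)\le Ar
\end{equation}
for all $\theta\in\Theta$, $a\in[0,1]$ and $r>0$.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(a)] Balanced CPCI satisfies $\Ex_n(P)\le Cn^{-\kappa/(2\kappa-1)}$ for all $n$ and all $P\in\mathcal P(\kappa,A)$, where $C$ depends only on $\alpha,K,\tau,\kappa,A$.
\item[(b)] Let $X\in[0,1]$, $\widehat p(x)=x$ and $\widehat f\equiv1/2$. There are $A_0$ and $C$, depending only on $\alpha$ and $\kappa$, such that the following holds for every $n$ and every valid procedure with connected outputs. Some $P\in\mathcal P(\kappa,A_0)$ has $\Ex_n(P)\ge C^{-1}n^{-\kappa/(2\kappa-1)}$, and some $P$ with $\Delta=0$ has $\Ex_n(P)\ge C^{-1}n^{-1/2}$.
\end{enumerate}
\end{theorem}

The procedure does not use $\kappa$ or $A$. The regular case is $\kappa=2$, with rate $n^{-2/3}$. Part (b) is not restricted to CPCI rules. It also shows that Theorem~\ref{thm:length}(a) is minimax optimal and that Theorem~\ref{thm:length}(b) cannot hold uniformly in $P$.

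Finally, asymptotic minimality need not be confined to one family. Define $L_{\mathrm{all}}$ as $L$, using the null rule and all measurable rules whose values are closed subintervals of $[0,1]$, including $\{0\}$.

\begin{corollary}\label{cor:global}
Let $X$ take values in a Euclidean space. Applied to a suitable sequence of finite families, the procedure of Section~\ref{sec:method} is valid, has connected outputs, and satisfies $\E|\hC(X_{n+1})|\to L_{\mathrm{all}}(\alpha)$ for every $P$. No valid procedure with connected outputs has expected length below $L_{\mathrm{all}}(\alpha)$.
\end{corollary}

\section{Examples}\label{sec:examples}

\textbf{A Regular Model.}
Suppose that $(Pc_\theta,P\ell_\theta)$ is continuous in $(t,q)$, and is twice continuously differentiable near an interior rule $\theta^*$ with coverage $\alpha$. Suppose that, for some $\lambda>0$, this rule is the unique minimizer of $P\ell_\theta-\lambda Pc_\theta$ and that the Hessian there is positive definite. Let $U$ have a bounded density, and let $S$ have a bounded density near $q^*$.

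Taylor expansion and compactness give the first condition in \eqref{eq:margin} with $\kappa=2$. The second follows by varying $q$ alone, since $\partial_qPc_\theta=2P(U>t^*)/\lambda>0$ at $\theta^*$. The third follows from the density bound. The excess length is therefore $O(n^{-2/3})$.

\textbf{A Critical Proportion of Zeros.}
Let $\widehat p$ be constant and $\widehat f\equiv3/4$. Let $Y=0$ with probability $p_0\in[1/2,1)$, and otherwise let $Y$ be uniform on $[1/2,1]$. An interval with $q<3/4$ covers no more often than $\{0\}$, while $q=3/4$ always covers. Hence
\[
L(a)=\frac{3(a-p_0)_+}{2(1-p_0)}.
\]
If $p_0\ne\alpha$, the excess length is $o(n^{-1/2})$. If $p_0=\alpha$, the only optimal coverage function is $\one\{y=0\}$, and the optimal coefficient of $n^{-1/2}$ is $\tfrac32\sqrt{\alpha/\{2\pi(1-\alpha)\}}$. At $\alpha=0.9$ the oracle has length zero, yet every valid calibration asymptotically needs expected length at least $1.79/\sqrt n$.

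\section{Discussion}\label{sec:discussion}

We have shown that CPCI rules can be tuned without losing coverage, and we have identified the first-order cost in length for every distribution with a bounded outcome. That cost is zero except at corners of the frontier.

The results have several limitations. The procedure is randomized and occasionally returns the full interval; \citet{min2026} discuss the practical drawbacks of shortening sets by randomization. The guard weights $w_i$ have expectation $O(n^{-2/3})$ but may be conservative at moderate sample sizes, and we report no numerical study. Our coverage is marginal, so it does not imply the validation-conditional statement in Theorem~4.2 of \citet{li2026}.

Two questions remain. We have not shown that one procedure attains Theorem~\ref{thm:length}(c) with $\varepsilon=0$ at every corner. Also, Theorem~\ref{thm:lower} uses validity under all exchangeable laws, and the constant may change if validity is required only for i.i.d.\ data.

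\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:coverage}}

Assume $b\ge1$. By exchangeability, $I$ is uniform and independent of $V=(V_1,\dots,V_N)$. Let $e_i$ be the probability of a miss given $V$ and $I=i$. It suffices to prove that $\sum_ie_i\le B$ for every value of $V$. By construction,
\[
e_i\le(1-w_i)\{1-c_{\mu_k}(V_i)\}\quad(i\in F_k),\qquad
e_i\le\one\{T_i\le B-1\}(T_{i+1}-T_i)\quad(i>M),
\]
and $\sum_k\sum_{i\in F_k}\{1-c_{\mu_k}(V_i)\}=(1-\alpha)M+D=T_{M+1}$.

Suppose first that $D\le(1-\alpha)m$, so that $T_{M+1}\le B$. If no reserve position has $T_i\le B-1$, then $\sum_ie_i\le T_{M+1}\le B$. Otherwise let $j$ be the last such position. The increments of $T_i$ lie in $[0,1]$, so $\sum_ie_i\le T_{j+1}\le B$.

Suppose next that $D>(1-\alpha)m$. Then every reserve position uses the full rule. Since $P_{-k}c_{\mu_k}=\alpha$,
\begin{equation}\label{eq:D}
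D=b\sum_k(P_{-k}-P_k)c_{\mu_k}\le\overline D.
\end{equation}
Replacing $c_\theta(V_i)$ by zero raises the contribution of the fold containing $i$ to $\overline D$ by between $0$ and $1$. It lowers each of the other $K-1$ contributions by between $0$ and $1/(K-1)$. Hence $|\overline D_i-\overline D|\le1$, and
\[
w_i\ge w:=\min\Bigl\{1,\frac{D-(1-\alpha)m}{(1-\alpha)M}\Bigr\}.
\]
If $w=1$ there are no misses. Otherwise, as $D>0$,
\[
\sum_ie_i\le(1-w)\{(1-\alpha)M+D\}\le(1-\alpha)M+D-w(1-\alpha)M=B.
\]
This proves the theorem.\qed

\section{Auxiliary Results}\label{app:tools}

From now on the data are i.i.d., and $\|\cdot\|$ is the $L_2(P)$ norm. Put $\ual=\min\{\alpha,1-\alpha\}$ and $\Lambda=2/(1-\alpha)$. Constants $C$ may depend on $\alpha,K,\tau$, and constants $C_\alpha$ depend only on $\alpha$. We may assume that $N$ is large enough for $M\ge N/2$ and $m\le2N^{2/3}$, since smaller $N$ is absorbed into $C$.

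Convexity and $0\le L\le2$ give
\[
0\le\lambda_-\le\lambda_+\le\Lambda,\qquad H(a)\le\Lambda|a-\alpha|,\qquad 0\le R\le2+\Lambda.
\]
The gap $R$ is linear in $\mu$ and extends continuously to $\mathcal K$. We write $g_\mu=\ell_\mu-\lambda c_\mu$, and repeatedly use
\begin{equation}\label{eq:elem}
(x-y)_+\le x^2/(4y)\qquad(y>0).
\end{equation}

\subsection{Empirical Processes and Compactness}

Let $Q$ be the empirical distribution of $s$ observations. We use two results from \citet{vdvw1996}.
\begin{enumerate}
\item[(E1)] A VC-subgraph class $\mathcal F$ with envelope $F$ satisfies $\E\sup_{f\in\mathcal F}|(Q-P)f|^2\le C'PF^2/s$, where $C'$ depends only on its VC index (Theorems 2.6.7 and 2.14.1).
\item[(E2)] The convex hull of a bounded VC-subgraph class has a finite uniform entropy integral. Consequently $\sqrt s(Q-P)$ is asymptotically equicontinuous on it in $L_2(P)$, uniformly in $P$ (Theorems 2.6.9, 2.8.2 and 2.8.3).
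\end{enumerate}
Let $\mathcal G=\{c_\theta,\ \ell_\theta,\ c_\theta c_{\theta'}:\theta,\theta'\in\Theta\}$. This is a fixed class of functions of $(U,S,\one\{Y=0\})$. Its subgraphs are Boolean combinations of boundedly many threshold sets, so it is VC-subgraph. It is jointly measurable in a Euclidean parameter, which ensures the measurability required above. Its convex hull contains $c_\mu$, $\ell_\mu$ and $c_\mu^2$. Define
\[
W=\sup_{f\in\operatorname{conv}\mathcal G}|(Q-P)f|,\qquad
\omega_s(r)=\sup_{\substack{f,f'\in\operatorname{conv}\mathcal G\\ \|f-f'\|\le r}}|(Q-P)(f-f')|.
\]
The first supremum equals the supremum over $\mathcal G$, and $\omega_s\le2W$. So (E1), (E2) and uniform integrability give
\begin{equation}\label{eq:ep}
\E W^2\le C'/s,\qquad \limsup_{s\to\infty}\sqrt s\,\E\omega_s(r)\le\omega(r),
\end{equation}
where $C'$ and $\omega$ are universal and $\omega(r)\to0$ as $r\downarrow0$. In particular, $\omega_s(r_s)=o_P(s^{-1/2})$ whenever $r_s=o_P(1)$. Applying \eqref{eq:ep} to each $P_k$ and $P_{-k}$, and using the identity in \eqref{eq:D}, we also get
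\begin{equation}\label{eq:Dmoment}
\E D^2+\E\overline D^{\,2}\le CN.
\end{equation}

Bounded VC-subgraph classes are totally bounded in $L_2(P)$, and the closed convex hull of a totally bounded set is compact. Hence $\mathcal K$ is compact, and $\mathcal O$ is nonempty, compact and convex. Let $\dist$ denote distance to $\mathcal O$ in the norm $\|c\|+\|\ell\|$. By compactness, along any sequence in $\mathcal K$,
\begin{equation}\label{eq:compact}
R\to0\ \text{ and }\ Pc\to\alpha\quad\Longrightarrow\quad\dist\to0.
\end{equation}
Let $(c^\circ,\ell^\circ)\in\mathcal O$ minimize $Pc^2$, and fix a version of $c^\circ$ with values in $[0,1]$. Its variance is $\sigma^2$. Convexity gives $P\{(c-c^\circ)c^\circ\}\ge0$ on $\mathcal O$. By Cauchy--Schwarz, every $(c,\ell)\in\mathcal K$ therefore satisfies
\begin{equation}\label{eq:proj}
\|c-c^\circ\|^2\le Pc^2-P(c^\circ)^2+2\dist(c,\ell),\qquad
P\{(c-\alpha)(c^\circ-\alpha)\}\ge\sigma^2-\dist(c,\ell).
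\end{equation}

\subsection{The Cost of Balancing}

\begin{lemma}\label{lem:master}
For every $P$ and $\lambda\in[\lambda_-,\lambda_+]$, balanced CPCI satisfies
\[
\Ex_n(P)\le\E R(\mu_1)+\frac mN\,\E R(\mu_0)+CN^{-2/3}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=T_{N+1}-B=D+\alpha m-\sum_{j>M}c_{\mu_0}(V_j)$. Since $P_0c_{\mu_0}=\widehat a$,
\[
\Gamma=(D+\alpha m-m\widehat a)+m(P_0-P)c_{\mu_0}-\sum_{j>M}\{c_{\mu_0}(V_j)-Pc_{\mu_0}\}.
\]
The first term has absolute value at most $(|D|-\ual m)_+$. Given the folds, the last is a sum of independent centered variables. So \eqref{eq:elem}, \eqref{eq:ep} and \eqref{eq:Dmoment} give
\[
\E|\Gamma|\le C(N/m+m/\sqrt N+\sqrt m)\le CN^{1/3}.
\]

We next bound the use of the full rule. For $i\le M$, we have $\overline D_i+1\le\overline D+2$, so \eqref{eq:elem} and \eqref{eq:Dmoment} give $\E w_i\le C/m$. Let $J$ be the number of reserve positions with $T_i>B-1$. These form a final segment, and therefore
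\[
\sum_{i>M}\one\{T_i>B-1\}\{1-c_{\mu_0}(V_i)\}\le|\Gamma|+1.
\]
Because $V_i$ is independent of $(T_i,\mu_0)$, it follows that $\E\{J(1-Pc_{\mu_0})\}\le CN^{1/3}$. Moreover, $Pc_{\mu_0}\le\alpha+|D|/m+W$, with $W$ computed from $P_0$. Chebyshev's inequality gives $\Prob\{Pc_{\mu_0}>(1+\alpha)/2\}\le CN^{-1/3}$. Splitting on this event and using $J\le m$ yields $\E J\le CN^{1/3}$.

Each mixture is independent of the observation to which it is applied. Hence
\[
N\,\E|\hC(X_{n+1})|\le M\,\E P\ell_{\mu_1}+m\,\E P\ell_{\mu_0}+2\sum_{i\le M}\E w_i+2\E J.
\]
Substitute $P\ell_\mu=L(\alpha)+R(\mu)+\lambda(Pc_\mu-\alpha)$. The terms containing $\lambda$ sum to $-\lambda\E\Gamma$. Dividing by $N$ proves the lemma.
\end{proof}

\subsection{The Fitted Mixture}

Let $\hmu=\Fit(Q,a)$, where $a$ may depend on the data, and put $\delta=|a-\alpha|+W$. Call a mixture $\nu$ \emph{feasible} if $Qc_\nu=a$. Every feasible mixture has $|Pc_\nu-\alpha|\le\delta$. Comparing $\hmu$ with a feasible $\nu$ in \eqref{eq:fit} gives
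\begin{equation}\label{eq:basic}
R(\hmu)+\frac{\tau}{\sqrt s}\,(Pc_{\hmu}^2-Pc_\nu^2)
\le R(\nu)+(Q-P)(g_\nu-g_{\hmu})+\frac{2\tau W}{\sqrt s}.
\end{equation}
For $0<\eta\le\ual$, put $\overline H_\eta=\max_\pm H(\alpha\pm\eta)/\eta\le\Lambda$. The next lemma holds for each realization of the sample.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(i)] If $\delta\le\ual$, some feasible $\nu$ has $R(\nu)\le\max_\pm H(\alpha\pm\delta)+1/s$.
\item[(ii)] If $0<\eta\le\ual$, $\delta\le\eta$ and $(c,\ell)\in\mathcal O$, some feasible $\nu$ has
\[
\|c_\nu-c\|+\|\ell_\nu-\ell\|\le\frac{4(\delta+1/s)}{\eta},\qquad
R(\nu)\le\overline H_\eta|Pc_\nu-\alpha|+\frac{C_\alpha}{s}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta\le\eta\le\ual$, choose mixtures $\nu_\pm$ with $Pc_{\nu_\pm}=\alpha\pm\eta$ and $R(\nu_\pm)\le H(\alpha\pm\eta)+1/s$. Then $Qc_{\nu_-}\le a\le Qc_{\nu_+}$, so a convex combination of them is feasible. Taking $\eta=\delta$ proves (i).

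For (ii), choose a mixture $\nu_0$ within distance $1/s$ of $(c,\ell)$, so that $R(\nu_0)\le\Lambda/s$. For one of the two signs and some $u\in[0,1]$, the mixture $\nu=(1-u)\nu_0+u\nu_\pm$ is feasible. Its population coverage shows that
\[
u\eta\le|Pc_\nu-\alpha|+1/s\le\delta+1/s.
\]
Its distance from $(c,\ell)$ is at most $1/s+3u$, and $R(\nu)\le u\eta\overline H_\eta+(\Lambda+1)/s$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:fit}
Take $\lambda=(\lambda_-+\lambda_+)/2$. Limits below are for fixed $P$ as $s\to\infty$.
\begin{enumerate}
\item[(a)] $R(\hmu)\le C(\delta+s^{-1/2})$.
\item[(b)] If $\E(a-\alpha)^2\le\zeta^2$ for a deterministic sequence with $s^{-1/2}\le\zeta\to0$, then
\[
\E R(\hmu)\le\tfrac12\Delta\,\E|Pc_{\hmu}-\alpha|+o(\zeta).
\]
\item[(c)] If $a=\alpha$ and $\tau>0$, then
\[
\limsup\E\|c_{\hmu}-c^\circ\|^2\le C_\alpha/\tau,\qquad
\limsup\sqrt s\,\E|(Q-P)(c_{\hmu}-c^\circ)|\le\psi(\tau),
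\]
where the function $\psi$ depends only on $\alpha$, and $\psi(\tau)\to0$ as $\tau\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\delta>\ual$, use the boundedness of $R$. Otherwise insert Lemma~\ref{lem:compare}(i) into \eqref{eq:basic} and use $H(\alpha\pm\delta)\le\Lambda\delta$.

(b) We have $\E\delta^2\le C\zeta^2$. By (a) and \eqref{eq:compact}, $\dist(\hmu)=o_P(1)$. Fix $\eta\in(0,\ual]$. The event $\delta\le\eta$ has probability tending to one. On it, apply Lemma~\ref{lem:compare}(ii) to a point of $\mathcal O$ nearest to $\hmu$. The resulting $\nu$ lies within distance
\[
r=\dist(\hmu)+4(\delta+1/s)/\eta=o_P(1)
\]
of $\hmu$. Both mixtures are feasible, so $|Pc_\nu-Pc_{\hmu}|\le\omega_s(r)$. Also $|Pc_\nu^2-Pc_{\hmu}^2|\le2r$. Thus \eqref{eq:basic} gives
\[
R(\hmu)\le\overline H_\eta|Pc_{\hmu}-\alpha|+C\{\omega_s(r)+s^{-1/2}(r+W)+1/s\},
\]
and the last term is $o_P(s^{-1/2})$. Consequently
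\[
\zeta^{-1}\bigl(R(\hmu)-\overline H_\eta|Pc_{\hmu}-\alpha|\bigr)_+
\]
tends to zero in probability. It is bounded in $L_2$ by (a), so its mean tends to zero. Finally, $\E|Pc_{\hmu}-\alpha|\le C\zeta$, and $\overline H_\eta\to\Delta/2$ as $\eta\downarrow0$. This proves (b).

(c) Apply Lemma~\ref{lem:compare}(ii) to $(c^\circ,\ell^\circ)$ with $\eta=\ual$. With probability tending to one, it gives a feasible $\nu$ with $R(\nu)\le\Lambda W+C_\alpha/s$ and $\|c_\nu-c^\circ\|\le C_\alpha(W+1/s)$. Dropping $R(\hmu)\ge0$ from \eqref{eq:basic} yields
\[
Pc_{\hmu}^2-P(c^\circ)^2\le C_\alpha\sqrt s\,W/\tau+o_P(1).
\]
By \eqref{eq:proj} and $\dist(\hmu)=o_P(1)$, the same bound holds for $\|c_{\hmu}-c^\circ\|^2$. This quantity is at most one, so the remainder may be taken in $[0,1]$. Taking expectations proves the first claim.

For the second, choose deterministic mixtures $\nu_s$ with $\|c_{\nu_s}-c^\circ\|\le1/s$. Then $\sqrt s\,\E|(Q-P)(c_{\nu_s}-c^\circ)|\le1/s$. For any $r>0$,
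\[
|(Q-P)(c_{\hmu}-c_{\nu_s})|\le\omega_s(r)+2W\,\one\{\|c_{\hmu}-c_{\nu_s}\|>r\}.
\]
By \eqref{eq:ep}, Cauchy--Schwarz and Markov's inequality, the required limit superior is at most $\omega(r)+C_\alpha/(r\sqrt\tau)$. Take $r=\tau^{-1/4}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:length}}

Take $\lambda=(\lambda_-+\lambda_+)/2$, and note that $|\widehat a-\alpha|\le|D|/m$.

(a) Non-negativity follows from \eqref{eq:support} and Theorem~\ref{thm:coverage}. By Lemma~\ref{lem:fit}(a) and \eqref{eq:Dmoment}, we have $\E R(\mu_1)\le CN^{-1/2}$ and $\E R(\mu_0)\le C\sqrt N/m$. Now apply Lemma~\ref{lem:master}.

(b) Apply Lemma~\ref{lem:fit}(b) to $\mu_1$ with $\zeta$ of order $N^{-1/2}$, and to $\mu_0$ with $\zeta$ of order $\sqrt N/m$. We have $Pc_{\mu_1}-\alpha=-(P_{-1}-P)c_{\mu_1}$ and $\E|Pc_{\mu_0}-\alpha|\le\E|D|/m+CN^{-1/2}$. So Lemma~\ref{lem:master} gives
\begin{equation}\label{eq:firstorder}
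\Ex_n(P)\le\frac\Delta2\Bigl\{\E|(P_{-1}-P)c_{\mu_1}|+\frac{\E|D|}{N}\Bigr\}+o(N^{-1/2}).
\end{equation}
This is $o(n^{-1/2})$ when $\Delta=0$. A convex function has at most countably many points of non-differentiability.

(c) The central limit theorem, uniform integrability and Lemma~\ref{lem:fit}(c) give
\[
\limsup\sqrt N\,\E|(P_{-1}-P)c_{\mu_1}|\le\sqrt{\frac K{K-1}}\,\bigl\{\sigma\sqrt{2/\pi}+\psi(\tau)\bigr\}.
\]
The folds have equal size, so $\sum_k(P_{-k}-P_k)=0$. We may therefore subtract $c^\circ$ in \eqref{eq:D}:
\[
D=b\sum_k(P_{-k}-P_k)(c_{\mu_k}-c^\circ).
\]
Fold $k$ is independent of $\mu_k$, so $\E|(P_k-P)(c_{\mu_k}-c^\circ)|\le(\E\|c_{\mu_k}-c^\circ\|^2/b)^{1/2}$. Both parts of Lemma~\ref{lem:fit}(c) now give
\[
\limsup\E|D|/\sqrt N\le\sqrt2\,\psi(\tau)+\sqrt{KC_\alpha/\tau}.
\]
Insert these bounds into \eqref{eq:firstorder}. Since $\sigma\le1/2$, choosing first $K$ and then $\tau$ large, in terms of $\alpha$ and $\varepsilon$ only, proves (c).\qed

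\section{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:support}, we may assume $\Delta>0$ and $\sigma>0$. It suffices to consider a subsequence along which $\sqrt n\,\Ex_n(P)$ is bounded.

Given $Z_1,\dots,Z_n$, let $(\widehat c,\widehat\ell)$ be the average of the chosen $(c_\theta,\ell_\theta)$ over the internal randomness and over all orderings of these observations. This pair lies in the closed convex set $\mathcal K$. Under i.i.d.\ sampling, averaging over orderings changes neither coverage nor expected length. Put $\gamma=P\widehat c-\alpha$. Validity gives $\E\gamma\ge0$, and the two supporting lines at $\alpha$ give
\begin{equation}\label{eq:corner}
\Ex_n(P)\ge\E\max\{\lambda_-\gamma,\lambda_+\gamma\}
=\lambda_-\E\gamma+\Delta\E\gamma_+\ge\Delta\E\gamma_+.
\end{equation}
It follows that $\E|\gamma|\le2\E\gamma_+\to0$. Also $\E R(\widehat c,\widehat\ell)\le\Ex_n(P)\to0$. By \eqref{eq:compact} and boundedness, $\E\dist(\widehat c,\widehat\ell)\to0$.

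Let $\widehat c_{-i}$ be the function $\widehat c$ computed from all $N$ observations except the $i$th. A uniformly random ordering of any fixed $N$ points is exchangeable. Validity therefore implies, for every realization,
\begin{equation}\label{eq:bag}
\frac1N\sum_{i=1}^N\{\widehat c_{-i}(Z_i)-\alpha\}\ge0.
\end{equation}

We test this inequality against a smooth function and expand in one observation, as in the method of \citet{stein1972}. Let $\phi:\mathbb R\to[0,1]$ be nonincreasing, with two bounded continuous derivatives. Put
\[
G=\frac1{\sigma\sqrt N}\sum_{i=1}^N\{c^\circ(Z_i)-\alpha\},\qquad
G'=\frac1{\sigma\sqrt N}\sum_{i=1}^n\{c^\circ(Z_i)-\alpha\}.
\]
Multiply \eqref{eq:bag} by $\phi(G)$ and take expectations. By symmetry, $\E[\phi(G)\{\widehat c(Z_N)-\alpha\}]\ge0$. Expanding $\phi$ at $G'$ and integrating over $Z_N$ gives
\[
0\le\E\{\phi(G')\gamma\}
+\frac1{\sigma\sqrt N}\E\bigl[\phi'(G')\,P\{(\widehat c-\alpha)(c^\circ-\alpha)\}\bigr]+O(1/N).
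\]
We have $\phi(G')\gamma\le\gamma_+$ and $\phi'\le0$. The second inequality in \eqref{eq:proj} therefore gives
\[
\sqrt N\,\E\gamma_+\ge\sigma\,\E|\phi'(G')|-o(1).
\]
By the central limit theorem, $\E|\phi'(G')|\to(2\pi)^{-1/2}\int|\phi'(x)|e^{-x^2/2}\,dx$. This limit is arbitrarily close to $(2\pi)^{-1/2}$ when $\phi$ falls from $1$ to $0$ in a short interval around the origin. Combining this with \eqref{eq:corner} proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{The Upper Bound}

Here constants may also depend on $\kappa$ and $A$. Define
\[
\xi(\theta)=|(Q-P)(g_\theta-g_{\theta^*})|+\frac{2\tau}{\sqrt s}P|c_\theta-c_{\theta^*}|,\qquad
\xi_r=\sup_{d(\theta)\le r}\xi(\theta).
\]
For $r<1$, let $\mathcal I_r$ be the union of the intervals $(t\wedge t^*,t\vee t^*]$ over rules with $d(\theta)\le r$. It is made of two nested unions, so $P(U\in\mathcal I_r)\le2r$. For these rules,
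\[
|c_\theta-c_{\theta^*}|\le\one\{U\in\mathcal I_r\}+\one\{|S-q^*|\le r\},\qquad
|\ell_\theta-\ell_{\theta^*}|\le2\,\one\{U\in\mathcal I_r\}+2r.
\]
By \eqref{eq:margin} and (E1), $\E\xi_r^2\le Cr/s$. A constant envelope gives the same bound for $r\ge1$.

Let $\Xi=\sup_\theta\{\xi(\theta)-R(\theta)/2\}$ and $r_j=2^js^{-1/(2\kappa-1)}$. Split $\Theta$ into the set $d\le r_0$ and the shells $r_{j-1}<d\le r_j$. Using \eqref{eq:margin} and \eqref{eq:elem},
\[
\E\Xi\le\E\xi_{r_0}+\sum_{j\ge1}\E\Bigl(\xi_{r_j}-\frac{r_{j-1}^\kappa}{2A}\Bigr)_+
\le C\sqrt{\frac{r_0}s}+\frac Cs\sum_{j\ge1}r_j^{1-\kappa}
\le Cs^{-\kappa/(2\kappa-1)}.
\]
Average the inequality $\xi(\theta)\le\Xi+R(\theta)/2$ over $\hmu$ and over a feasible $\nu$. Since $|c_\nu^2-c_{\hmu}^2|\le2|c_\nu-c_{\hmu}|$, inequality \eqref{eq:basic} yields
\[
R(\hmu)\le3R(\nu)+4\Xi+4\tau W/\sqrt s.
\]
If $\delta\le\ual$, Lemma~\ref{lem:compare}(i) supplies $\nu$ with $R(\nu)\le A\delta^2+1/s$. Otherwise $R(\hmu)\le C\delta^2$ by boundedness. Hence
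\[
\E R(\hmu)\le C\{\E(a-\alpha)^2+s^{-\kappa/(2\kappa-1)}\}.
\]
Apply this to $\mu_1$ and $\mu_0$ in Lemma~\ref{lem:master}. We have $(m/N)\E(\widehat a-\alpha)^2\le C/m\le CN^{-2/3}$, and $\kappa/(2\kappa-1)\le2/3$. This proves (a).

\subsection{The Lower Bound}

We use two hypotheses. Their optimal rules differ in both threshold and radius but have the same length, so the coverage constraint does not reveal which one holds. Constants here depend only on $\alpha$ and $\kappa$.

\emph{Perturbations.} Let $0<h\le1/4$ and $0<\beta\le1/16$, and put $\epsilon=\beta h^{\kappa-1}$. For $v\in[-1,1]$, define
\[
j_\pm(v)=v\mp\min\{h,(2h-|v|/2)_+\},\qquad
\varphi_\pm(v)=-\beta\operatorname{sgn}(j_\pm(v))\,|j_\pm(v)|^{\kappa-1}.
\]
The function $j_\pm$ has slopes in $[1/2,3/2]$, vanishes at $\pm h$, and equals $v$ for $|v|\ge4h$. So $|\varphi_\pm|\le1/16$, and $\varphi_\pm$ is positive to the left of $\pm h$ and negative to the right. Moreover,
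\begin{gather}
\beta(|v\mp h|/2)^{\kappa-1}\le|\varphi_\pm(v)|\le|v\mp h|,\label{eq:p1}\\
|\varphi_+(v)-\varphi_-(v)|\le C\epsilon\,\one\{|v|\le4h\},\label{eq:p2}\\
\pm\varphi_\pm(v)\ge2^{1-\kappa}\epsilon\quad\text{for }|v|\le h/2.\label{eq:p3}
\end{gather}

\emph{The two laws.} Define the sub-probability densities
\[
k_\pm(y)=\bigl\{8+\varphi_\pm(64|y-\tfrac12|-1)\bigr\}\one\{|y-\tfrac12|\le\tfrac1{32}\}
+16\,\one\{|y-\tfrac12|\le\tfrac1{256}\}.
\]
Their masses are within $1/256$ of $5/8$. The numbers $\gamma_\pm=\int(k_\pm-8)_+$ lie in $[1/8,\,1/8+1/256]$.

Let $X$ be uniform on $[0,1]$. Put $\rho=\ual/2$, $\mathcal A=(1-\rho,1]$ and $v(x)=1-2(1-x)/\rho$. Under $P_\pm$, the outcome given $X=x$ has an atom $\pi_\pm(x)$ at zero, and the rest of its law is as follows.
\begin{itemize}
\item For $x\in\mathcal A$, the atom is $\pi_\pm(x)=\gamma_\pm+\varphi_\pm(v(x))\in[1/16,1/5]$. There is a component with density $k_\pm$. The remaining mass, which is at least $1/6$, is uniform on $[3/4,1]$.
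\item For $x\notin\mathcal A$, the atom is a constant $\overline\pi_\pm$. The remaining mass is uniform on $[3/4,1]$.
\end{itemize}
Let $\theta_\pm=(t_\pm,q_\pm)$, where $t_\pm=1-\rho(1\mp h)/2$ and $q_\pm=(1\pm h)/64$. Both rules have expected length $\rho(1-h^2)/64$. Choose $\overline\pi_\pm$ so that $P_\pm c_{\theta_\pm}=\alpha$. The region $\mathcal A$ contributes between $0$ and $\rho$ to this coverage, so
\[
\overline\pi_\pm\in[\alpha-\rho,\ \alpha/(1-\rho)]\subset[\rho,1-\rho].
\]

\emph{Optimality among connected sets.} For a connected set $\mathcal J$, define its gain at $x$ as $P_\pm(Y\in\mathcal J\mid X=x)-8|\mathcal J|$. If $0\notin\mathcal J$, the gain is at most $\gamma_\pm\one\{x\in\mathcal A\}$, because the density on $[3/4,1]$ is at most $4$. If $0\in\mathcal J$, the gain is at most $\pi_\pm(x)$: either $|\mathcal J|\ge1/8$ and the gain is non-positive, or $\mathcal J$ contains no other mass.

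Hence $\mathcal C_{\theta_\pm}(x)$ maximizes the gain at every $x$. Let $\reg_x^\pm(\mathcal J)\ge0$ be the shortfall from this maximum. Any procedure with connected outputs satisfies, under $P_\pm$,
\begin{equation}\label{eq:regret}
\E\reg^\pm_{X_{n+1}}(\hC(X_{n+1}))
=8\{\E|\hC(X_{n+1})|-P_\pm\ell_{\theta_\pm}\}-\bigl[\Prob\{Y_{n+1}\in\hC(X_{n+1})\}-\alpha\bigr].
\end{equation}
In particular, $L(\alpha)=P_\pm\ell_{\theta_\pm}$, the value $\lambda=1/8$ is a subgradient of $L$ at $\alpha$, and $8R(\theta)=\int_0^1\reg_x^\pm(\mathcal C_\theta(x))\,dx$.

\emph{Closeness.} By \eqref{eq:p2}, $|\gamma_+-\gamma_-|\le\int|k_+-k_-|\le C\epsilon h$. The contribution of $\mathcal A$ to $P_\pm c_{\theta_\pm}$ equals
\[
\int_{\mathcal A}\max\{\pi_\pm(x),\gamma_\pm\}\,dx+8P_\pm\ell_{\theta_\pm}.
\]
The two lengths agree, so $|\overline\pi_+-\overline\pi_-|\le C\epsilon h$. With respect to $dx\otimes(\text{unit mass at }0+dy)$, the two laws have densities bounded below by $C^{-1}$ on their common support. These densities differ by at most $C\epsilon$ on a set of measure at most $Ch$, and by at most $C\epsilon h$ elsewhere. Thus
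\[
\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le C\epsilon^2h.
\]

\emph{Testing.} Consider $x\in\mathcal A$ with $|v(x)|\le h/2$. These points have total measure $\rho h/2$. By \eqref{eq:p3}, omitting zero incurs regret at least $2^{1-\kappa}\epsilon$ under $P_+$, and including zero incurs at least the same regret under $P_-$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009} gives
\[
\Prob_+\{0\notin\hC(x)\}+\Prob_-\{0\in\hC(x)\}\ge\tfrac12\exp\{-n\,\mathrm{KL}(P_+,P_-)\}.
\]
By \eqref{eq:regret}, every valid procedure with connected outputs therefore has
\[
\Ex_n(P_+)+\Ex_n(P_-)\ge C^{-1}\epsilon h\exp(-Cn\epsilon^2h).
\]
The choice $\beta=1/16$ and $h=n^{-1/(2\kappa-1)}/4$ gives the order $n^{-\kappa/(2\kappa-1)}$. The choice $\kappa=2$, $h=1/4$ and $\beta=n^{-1/2}/16$ gives the order $n^{-1/2}$.

\emph{Membership in the class.} It remains to check \eqref{eq:margin} with $\theta^*=\theta_\pm$. The residual $S$ has a bounded density apart from an atom at $1/2$, and $q_\pm\le5/256$. This gives the third condition.

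Now hold $t=t_\pm$ fixed and let $|q-q_\pm|\le1/256$. Coverage increases in $q$ at a rate between $C^{-1}$ and $C$, and \eqref{eq:p1} gives $R(t_\pm,q)\le C(q-q_\pm)^2$. Hence $H(a)\le C(a-\alpha)^2$ in a fixed neighborhood of $\alpha$, and everywhere since $H$ is bounded. This gives the second condition, and it shows that $\Delta=0$ for both choices of parameters.

For the first condition, let $\beta=1/16$ and consider a rule $(t,q)$. We use \eqref{eq:p1}, together with the fact that an interval of radius $q\ge1/2$ has gain at most $-7$.
\begin{itemize}
\item For $x$ between $t$ and $t_\pm$, the rule takes the wrong branch. Its regret is at least $|\varphi_\pm(v(x))|$ on $\mathcal A$ and at least $\rho$ off $\mathcal A$. Integration gives $R(t,q)\ge C^{-1}P(t\wedge t_\pm<U\le t\vee t_\pm)^\kappa$.
\item For $x>t\vee t_\pm$, the conditional density minus $8$ has the sign of $q_\pm-|y-\frac12|$, and magnitude at least $C^{-1}\bigl|q_\pm-|y-\frac12|\bigr|^{\kappa-1}$. The regret is thus at least $C^{-1}|q-q_\pm|^\kappa$.
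\end{itemize}
If $t\le1-\rho/8$, the second set of points has measure at least $\rho/8$, and so $R\ge C^{-1}d^\kappa$. If $t>1-\rho/8$, then $t-t_\pm\ge\rho/4$. The first bound then gives $R\ge C^{-1}$, which suffices because $d\le2$. Finally, the null rule has regret at least $\min\{\rho,1/16\}$ at every $x$. This completes the proof of (b).\qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $\theta=(t,q)$. Since $L$ is nondecreasing, $P\ell_\theta\ge L(\alpha)$. If the inequality is strict, Theorem~\ref{thm:length}(a) gives the claim. Otherwise, for each $\lambda\in[\lambda_-,\lambda_+]$,
\[
0\le R(\theta)=-\lambda(Pc_\theta-\alpha)\le0.
\]
So $q$ minimizes $q'\mapsto R(t,q')$. Let $F$ be the distribution function of $S$ given $U>t$. Differentiating at $q$ gives $\lambda F'(q)=2$. At most one $\lambda$ solves this equation, so $\Delta=0$ and Theorem~\ref{thm:length}(b) applies.
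\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
The proofs of Theorems~\ref{thm:coverage} and~\ref{thm:length}(a) use only four properties of the family: it contains the null rule and a rule that always covers, lengths are at most $2$, the minimum in \eqref{eq:fit} is attained, and $\E W^2\le C/s$. For a finite family the last two are automatic, with $C$ depending on its size.

Partition the cube with coordinates in $[-j,j)$ into dyadic cubes of side $2^{-j}$, and add its complement as one more cell. Let $\Theta_j$ consist of the null rule and all rules that are constant on the cells and whose values are closed intervals with endpoints in $2^{-j}\mathbb Z\cap[0,1]$. Let $L_j$ be its frontier. The procedure based on $\Theta_j$ is valid and has expected length at most $L_j(\alpha)+C_j/\sqrt n$, with $C_j$ independent of $P$. Choose $j=j(n)\to\infty$ so slowly that $C_{j(n)}/\sqrt n\to0$.

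To see that $L_j(\alpha)\to L_{\mathrm{all}}(\alpha)$, fix $\eta>0$ and a mixture of measurable rules with coverage $\alpha$. Round all endpoints outward to a dyadic grid, adding at most $\eta$ to the length. Each rule now takes finitely many values. The partitions are increasing and generate the Borel sets. So, for large $j$, each rule agrees with a member of $\Theta_j$ outside a set of probability $\eta$. This replacement loses at most $\eta$ in coverage and adds at most $\eta$ in length. Mixing with the rule $[0,1]$, with weight at most $\eta/(1-\alpha)$, restores coverage. Letting $\eta\downarrow0$ proves the convergence.

Finally, any connected output may be intersected with $[0,1]$, closed, and replaced by $\{0\}$ if it is empty. These steps neither reduce coverage nor increase length. The supporting-line inequality \eqref{eq:support} for $L_{\mathrm{all}}$ then gives the lower bound.
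\end{proof}

\end{document}
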